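# The Limits of Worst-Case Bundle Pricing for a Logit Demand Model with Network Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller of $n$ products, each with logit demand and its own network effect of strength $\alpha$. Valuations are additive, and tastes are independent and identically distributed. As $\alpha\to\infty$, separate prices earn about $\alpha$ per product in the best sales equilibrium, but only about $\log\alpha$ in the worst. We allow arbitrary deterministic bundle prices and show that the optimal worst-case revenue per product is of order $\min\{\alpha,\log(n\alpha)\}$. Bundling gives no leading-order gain if $n\le\alpha^{1+o(1)}$. It secures a constant share of the best-case revenue exactly when $n$ is at least exponential in $\alpha$, and the largest attainable share is one half.

**Keywords:** Bundling, Choice Model, Network Effect, Multiple Equilibria

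## 1 Introduction

This paper concerns a seller whose products become more valuable as more customers buy them. Such a seller might run a catalog of online games, each with its own community of players. At a given price, a game may sell well because it has many players, or sell poorly because it has few. A cautious seller wants prices that perform well in every sales equilibrium.

Du, Cooper, and Wang [4] solve this problem for one product with logit demand. If $\alpha$ denotes the strength of the network effect, then the optimal revenue is asymptotic to $\alpha$ when the best equilibrium arises, and to $\log\alpha$ when the worst arises. A seller of several such products can obtain these revenues on each by pricing them separately. However, the seller can also price bundles.

We take $n$ independent copies of the product in [4] and let the seller post a price for every subset. All customers face the same menu. There are no lotteries, and prices cannot depend on aggregate sales. We ask three questions. (i) Can bundling improve on the logarithmic worst-case revenue? (ii) How many products does an improvement require? (iii) How much of the best-case revenue can be guaranteed?

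We show that, as $\alpha\to\infty$, the optimal worst-case revenue per product lies between $1/4-o(1)$ and $1+o(1)$ times
$$G(n,\alpha)=\min\{\alpha/2,\ \log\max\{n,\alpha\}\}.$$
If $n\le\alpha^{1+o(1)}$, then separate prices are asymptotically optimal among all menus, and this condition on $n$ is sharp. If $n\ge e^{(1+\gamma)\alpha}$ for a fixed $\gamma>0$, then the optimal guarantee is asymptotic to $\alpha/2$. Between these regimes we do not determine the leading constant over all equilibria. We do determine it when only stable equilibria count and $\log n=o(\alpha)$. In that case the optimal guarantee is asymptotic to $\log\max\{n,\alpha\}$.

The upper bounds apply to every menu. The guarantees come from an explicit menu that uses some of the products to sort customers into groups. These groups then draw one another up a nested sequence of bundles. The main difficulty is that the sorting products have multiple equilibria of their own, and the menu must cope with all of them.

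We end the introduction with related work. The closest paper is [4], which is our case $n=1$. Its companion [3] treats best-case pricing of substitutes, where a customer buys at most one product. Without network effects, Bakos and Brynjolfsson [1] show that a large bundle extracts nearly all surplus by averaging out differences in tastes. Our menu instead amplifies such differences. Prasad, Venkatesh, and Mahajan [8] compare bundling strategies for two products with network effects, and Guérin, de Oliveira, and Weber [5] study adoption of a bundle of two services. Choi, Jeon, and Whinston [2] show that tying can create the equivalent of an installed base against a rival. We are not aware of earlier bounds on the worst-equilibrium revenue of general bundle menus as the number of products grows.

Several of our ingredients have precedents. Removing bad equilibria by treating customers differently is the divide-and-conquer idea of Segal [11], developed for personalized pricing by Halac, Lipnowski, and Rappoport [6]. The value $\alpha/2$ is what that idea yields for a linear network effect. Our seller cannot personalize offers, so private tastes must replace an assignment of customers to groups, somewhat as in Harsanyi's purification [7]. The way the groups overtake one another resembles Rubinstein's contagion argument [9]. Potential functions are a standard tool for population games; see [10].

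## 2 The Model

There are $n$ products and a unit mass of customers. Let $q_i$ be the sales quantity of product $i$. A customer values that product at
$$u_i=y+\alpha q_i+\epsilon_i,$$
where $y\ge0$ is fixed and $\alpha\ge1$. The $\epsilon_i$ are independent standard logistic variables (differences of two independent Gumbel variables). Their distribution function is $\sigma(x)=1/(1+e^{-x})$, and their density is $f=\sigma(1-\sigma)$. We will use the elementary facts
$$\tfrac14e^{-|x|}\le f(x)\le\min\{\tfrac14,e^{-|x|}\},\qquad |(\log f)'|\le1,\qquad E(x+\epsilon_i)^+=\log(1+e^x).\tag{1}$$

A *menu* $P$ assigns a price $P(T)\in\mathbb R\cup\{\infty\}$ to each $T\subseteq\{1,\dots,n\}$, with $P(\emptyset)=0$. An infinite price means that the bundle is not offered. Each customer buys and consumes one bundle $T$, which maximizes $\sum_{i\in T}u_i-P(T)$. Ties have probability zero. Write
$$F_i(P,q)=\Pr(i\in T),\qquad \pi(P,q)=E[P(T)].$$
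The set of equilibria is $Q(P)=\{q:q=F(P,q)\}$. The optimal best-case and worst-case revenues *per product* are
$$\overline\pi_n=\frac1n\sup_P\ \sup_{q\in Q(P)}\pi(P,q),\tag{BC}$$
$$\underline\pi_n=\frac1n\sup_P\ \inf_{q\in Q(P)}\pi(P,q).\tag{WC}$$
For $n=1$, these are the problems studied in [4].

All asymptotic statements refer to $\alpha\to\infty$ with $y$ fixed. The number of products $n=n(\alpha)$ is arbitrary except where we restrict it.

## 3 Preliminary Analysis

In this section we record the benchmark of separate prices, define stable equilibria, and construct our menu.

Theorem 4.2 of [4] states that $\overline\pi_1\sim\alpha$ and $\underline\pi_1\sim\log\alpha$. Under the menu $P(T)=p|T|$, the equilibrium condition separates across products. Hence $\overline\pi_n\ge\overline\pi_1$ and $\underline\pi_n\ge\underline\pi_1$. No customer pays more than $\sum_i u_i^+$, so $\overline\pi_n\le\alpha+y+\log2$. Therefore
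$$\overline\pi_n\sim\alpha\qquad\text{and}\qquad\underline\pi_n\ge(1-o(1))\log\alpha.\tag{2}$$

For a menu $P$ and $q\in\mathbb R^n$, define the customer surplus and the potential by
$$U(q)=E\max_T\Big\{\sum_{i\in T}u_i-P(T)\Big\},\qquad \Phi(q)=U(q)-\frac\alpha2\|q\|_2^2 .$$

**Lemma 3.1.** *The function $\Phi$ is continuously differentiable, with $\nabla\Phi(q)=\alpha(F(P,q)-q)$. It attains its maximum on $\mathbb R^n$.*

Thus the equilibria are the critical points of $\Phi$, and the adjustment process $\dot q=F(P,q)-q$ increases $\Phi$. We call an equilibrium *stable* if it is a local maximizer of $\Phi$. Let $\underline\pi_n^{\,s}$ be the value of (WC) when the infimum is restricted to stable equilibria. Clearly $\underline\pi_n\le\underline\pi_n^{\,s}$.

We now describe the menu, for $n\ge\alpha$. Fix an integer $K\ge12$, and put $\eta=1/K$ and $\ell=\log n$. The menu depends on an integer $m$ and real numbers $t,s$ such that
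$$m\to\infty,\quad t\to\infty,\quad m\le(1-\eta)n,\quad 1\le s\le e^t,\quad s^2e^t\le n/\ell^{30}.\tag{3}$$
Set
$$\lambda=\min\{(\tfrac12-2\eta)\alpha,\ \ell^2\},\qquad M=\lceil s^2\ell^{12}\rceil,\qquad N=\Big\lfloor\frac{n-m}{M}\Big\rfloor,\qquad c=\frac1{s\ell^3}.$$
Let $w$ be the largest multiple of $4$ with $w^2\le Ne^{-t}/\ell^2$.

Products $1,\dots,m$ are *ladder products*. The next $MN$ are *sorting products*, divided into blocks $B_1,\dots,B_M$ of size $N$. Any remaining products are not offered. A customer may buy an initial segment $\{1,\dots,k\}$ of the ladder, with $0\le k\le m$, together with any set $R$ of sorting products. The price is
$$P(\{1,\dots,k\}\cup R)=\lambda k+t|R|-\sum_{b=1}^M d(|R\cap B_b|,k).\tag{4}$$
The discount is given by $d(0,k)=0$ and $d(r,k)=c\,\varphi(r)\,\chi(r-kw)$ for $r\ge1$, where
$$\varphi(r)=\min\Big\{1,\frac{((1-\eta)N-r)^+}{\eta N}\Big\},\qquad \chi(r)=\mathbf 1\{r\bmod Kw\in\{0,\dots,w-1\}\}.$$

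In words, a block earns a small discount when the number of products bought from it lies in a periodic range determined by $k \bmod K$. The factor $\varphi$ fades out the discount as the block fills. Since $0\le d\le c$ and $d(0,k)=0$, we have
$$P(\{1,\dots,k\}\cup R)\ge\lambda k+(t-c)|R|.\tag{5}$$
In particular, all prices are nonnegative for large $\alpha$.

For a sorting product $i$, write $\mu_i=y+\alpha q_i-t$ for its mean valuation net of the price $t$.

**Proposition 3.2.** *Assume $n\ge\alpha$ and (3). For sufficiently large $\alpha$, let $q$ be an equilibrium of menu (4) such that*
$$e^{-|\mu_i|}\le se^{-t}\quad\text{for every sorting product }i.\tag{6}$$

1. *If the average sales of the sorting products exceed $1-6\eta$, then $\pi(P,q)\ge(1-6\eta-o(1))\,t(n-m)$.*
2. *Otherwise, $\pi(P,q)\ge(1-o(1))\,\lambda m$.*

*The error terms are uniform over such $q$.*

We will choose $t$ and $s$ so that (6) holds automatically in the equilibria of interest. All proofs appear in Section 5.

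## 4 Main Results

Our first result limits the revenue that any menu can guarantee.

**Theorem 4.1.** *For all $n\ge1$ and $\alpha\ge1$,*
$$\underline\pi_n\le\underline\pi_n^{\,s}\le y+\log2+\min\Big\{\frac\alpha2,\ 4+\log(\alpha+n\log n)\Big\}.$$

For example, if $n\log n\le\alpha$, then every menu has a stable equilibrium with revenue at most $\log\alpha+O(1)$ per product. The next result shows that larger catalogs do better, even when all equilibria count.

**Theorem 4.2.**

1. *If $n\ge\alpha$, then*
$$\underline\pi_n\ge(1-o(1))\Big(\frac{3}{\log(n\alpha^2)}+\frac2\alpha\Big)^{-1}.$$
2. *If $\liminf(\log n)/\alpha>1$, then $\underline\pi_n\sim\alpha/2$.*

To see why the ladder works, imagine that half of the customers strongly prefer an even $k$ and half strongly prefer an odd $k$. Suppose that one group stops at $k$ and the other at $k+1$. Product $k+1$ then has sales $1/2$. The first group can move to $k+2$, gaining network value $\alpha/2$ at a cost of $2\lambda$. It does so if $\lambda$ is sufficiently below $\alpha/4$, and the second group then has the same reason to advance. With $K$ groups, this reasoning permits a price near $\alpha(K-1)/(2K)$.

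The sorting products create these preferences. A customer's largest taste shocks are about $\log n$, so she buys some products at a price of this order even if almost nobody else does. Her count in each block is then nearly uniform modulo $Kw$. Adding a set of products that everyone buys merely shifts the count and preserves its uniformity. The many small discounts add up to a strong preference for one residue of $k$, and all residues are nearly equally likely. Under (6), the sorting fails only if nearly all sorting products sell, which itself earns about $t$ on each.

The factor $3$ in Theorem 4.2 arises from unstable equilibria. These can leave a customer nearly indifferent about many products, so that she can adjust her counts cheaply. For stable equilibria we can use $t\sim\log n$, which matches the upper bound.

**Theorem 4.3.** *If $\log n=o(\alpha)$, then $\underline\pi_n^{\,s}\sim\log\max\{n,\alpha\}$.*

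We can now answer the questions of Section 1 for the original criterion (WC).

**Corollary 4.4.** *We have $(\frac14-o(1))\,G(n,\alpha)\le\underline\pi_n\le(1+o(1))\,G(n,\alpha)$. Moreover:*

1. *$\underline\pi_n\sim\underline\pi_1$ if and only if $\limsup(\log n)/\log\alpha\le1$;*
2. *$\liminf\underline\pi_n/\overline\pi_n>0$ if and only if $\liminf(\log n)/\alpha>0$;*
3. *$\limsup\underline\pi_n/\overline\pi_n\le1/2$, with equality if $\liminf(\log n)/\alpha>1$.*

Menu (4) serves to locate the limits of bundling, and we do not propose it as a practical tariff. Its price can fall when a ladder product is added, and it uses the assumption that each customer selects one bundle and consumes it. The leading constant of $\underline\pi_n$ in the intermediate range of $n$ remains open.

## 5 Proofs and Auxiliary Results

**Proof of Lemma 3.1.** The maximum inside $U$ is Lipschitz in $q$, uniformly in $\epsilon$. At a given $q$, the maximizing bundle is almost surely unique and hence locally constant. Dominated convergence shows that $F$ is continuous in $q$ and that $\nabla U=\alpha F$. Finally, $U$ grows at most linearly, so $\Phi(q)\to-\infty$ as $\|q\|_2\to\infty$. $\square$

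**Proof of Proposition 3.2.** Here and in the next two lemmas, $\alpha$ is sufficiently large. Implicit constants may depend on $K$, but not on $q$.

Put $L=\lceil6K^2w^2\ell\rceil$. From (3), we have $M\le2s^2\ell^{12}=o(n)$ and $N\ge\eta e^t\ell^{18}/2-1$. It follows that
$$Ne^{-t}\ge\ell^{17},\qquad w^2\sim\frac{Ne^{-t}}{\ell^2},\qquad L=o(Ne^{-t}),\qquad c\sqrt M\ge\ell^3.\tag{7}$$
Using $s\le e^t$, we also obtain
$$\frac{ML}{N^2}\le\frac{M}{Ne^t}\le\frac{2s^2\ell^{12}}{e^{2t}\ell^{17}}\le\frac2{\ell^5}.\tag{8}$$
Part 1 follows from (5), because $MN\ge n-m-M=(1-o(1))(n-m)$.

For part 2, let $z_i=\mu_i+\epsilon_i$ for each sorting product. For a residue $\theta$ modulo $K$, define
$$X_b(\theta)=\max_{R\subseteq B_b}\Big\{\sum_{i\in R}z_i+d(|R|,\theta)\Big\}-\sum_{i\in B_b}z_i^+,\qquad X(\theta)=\sum_{b=1}^MX_b(\theta).$$
Then $0\le X_b(\theta)\le c$. A customer's ladder position $k^*$ maximizes $V(k)+X(k\bmod K)$, where
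$$V(k)=\sum_{j=1}^k(y+\alpha q_j-\lambda+\epsilon_j).$$
Every maximizing $R$ contains all products of its block with $z_i>c$ and none with $z_i<-c$. Consequently, every equilibrium, whether or not it satisfies (6), has
$$\sigma(\mu_i-c)\le q_i\le\sigma(\mu_i+c)\quad\text{for every sorting product }i.\tag{9}$$

Say that a customer has *type* $\theta$ if $X(\theta)>X(\theta')+2K\lambda$ for all $\theta'\ne\theta$. Lemma 5.1 below shows that each type has probability at least $1/K-o(1)$. Lemma 5.2 then gives $\Pr(k^*>m-K)=1-o(1)$. Part 2 follows from (5) and $m\to\infty$. $\square$

**Lemma 5.1.** *Under the assumptions of part 2 of Proposition 3.2, each type has probability at least $1/K-o(1)$.*

**Proof.** We first approximate $X$ by a vector whose distribution is invariant under cyclic shifts of $\theta$. We then show that the coordinates of that vector are well separated.

*Step 1: Approximation.* For each block we construct a cyclically invariant random vector $\widetilde X_b\in[0,c]^K$ such that
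$$E\max_\theta|X_b(\theta)-\widetilde X_b(\theta)|\le c\Big(\frac{\sqrt L}{\eta N}+\frac3{n^2}\Big).\tag{10}$$
The construction uses only the shocks in that block and independent auxiliary randomness. The vectors $\widetilde X_b$ are therefore independent.

Call product $i$ *open* if $\mu_i\le t$. We always have $\mu_i\ge-t$, so an open product has $|\mu_i|\le t$. A product that is not open has $\Pr(z_i>c)\ge1-e^{1-t}=1-o(1)$.

Suppose that the block has fewer than $\eta N/2$ open products. By Hoeffding's inequality and (7), with probability at least $1-n^{-2}$ it has at least $(1-\eta)N$ products with $z_i>c$. On that event, no maximizing set receives a discount, so $X_b=0$. We take $\widetilde X_b=0$.

Now suppose that the block has at least $\eta N/2$ open products. By (1), each open product satisfies $\Pr(c<|z_i|\le1)\ge e^{-t}/(4e)$. The Chernoff bound and (7) show that, with probability at least $1-n^{-2}$, at least $L$ products in the block satisfy $c<|z_i|\le1$. Call the first $L$ of them *coins*. If there are fewer than $L$, designate no coins and set $\widetilde X_b=0$.

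Let $\mathcal G$ be generated by all the magnitudes $|z_i|$ in the block and the signs of the non-coins. The magnitudes determine which products are coins. Given $\mathcal G$, the signs of the coins are therefore independent. Since $|(\log f)'|\le1$ and $|z_i|\le1$, the odds that a coin is positive lie in $[e^{-2},e^2]$. Its probability of being positive thus lies in $[1/9,8/9]$.

Let $H$ be the number of positive coins, let $\overline H=E[H\mid\mathcal G]$, and let $A$ be the number of positive non-coins. Starting from the set $\{i\in B_b:z_i>0\}$, we may add or remove any product with $|z_i|\le c$ at a cost of $|z_i|$. Let $C_j$ be the least cost of changing the size of the set by $j$ in this way. The feasible values of $j$ and the costs $C_j$ are $\mathcal G$-measurable. Also, $C_0=0$, and $A+j\ge0$ for feasible $j$. Hence, when $H\ge1$,
$$X_b(\theta)=\max_j\big\{c\,\varphi(A+H+j)\,\chi(A+H+j-\theta w)-C_j\big\},\tag{11}$$
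where $j$ ranges over the feasible values. The exception $H=0$ has conditional probability at most $(8/9)^L\le n^{-2}$.

Let $\omega\ne1$ be a $Kw$-th root of unity. Then $1-\operatorname{Re}\omega\ge8/(Kw)^2$. For $\rho\in[1/9,8/9]$,
$$|1-\rho+\rho\omega|^2=1-2\rho(1-\rho)(1-\operatorname{Re}\omega)\le e^{-1/(Kw)^2}.$$
It follows that $|E[\omega^H\mid\mathcal G]|\le e^{-L/(2K^2w^2)}\le n^{-3}$. By Fourier inversion, the conditional law of $H\bmod Kw$ is within $Kw/n^3\le n^{-2}$ of uniform in total variation. We can thus construct a residue $Y$ that is uniform given $\mathcal G$ and equals $H\bmod Kw$ with conditional probability at least $1-n^{-2}$. Define
$$\widetilde X_b(\theta)=\max_j\big\{c\,\varphi(A+\overline H+j)\,\chi(A+Y+j-\theta w)-C_j\big\}.\tag{12}$$

Replacing $Y$ by $Y+w$ shifts this vector cyclically, so its law is cyclically invariant. When $H\ge1$ and $Y\equiv H$, expressions (11) and (12) differ by at most $c|H-\overline H|/(\eta N)$, because $\varphi$ has Lipschitz constant $1/(\eta N)$. We have $E[|H-\overline H|\mid\mathcal G]\le\sqrt L$. Each of the three exceptional events contributes at most $c/n^2$. This proves (10).

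Put $\widetilde X=\sum_b\widetilde X_b$, which is also cyclically invariant, and put $\Delta=c\sqrt{M/\ell}$. By (8) and (10),
$$E\max_\theta|X(\theta)-\widetilde X(\theta)|=O(c\sqrt M\,\ell^{-5/2})=o(\Delta).$$
Markov's inequality gives
$$\Pr\Big(\max_\theta|X(\theta)-\widetilde X(\theta)|>\Delta\Big)=o(1).\tag{13}$$
Note also that $\Delta\ge\ell^{5/2}\ge2K\lambda$ by (7).

*Step 2: Separation.* Call a block *thin* if its average sales are at most $1-5\eta$. There are at least $\eta M$ thin blocks, since otherwise the overall average would exceed $(1-\eta)(1-5\eta)>1-6\eta$. By (9), products that are not open have sales $1-o(1)$. Each thin block therefore has at least $\eta N/2$ open products.

Call a thin block *regular* if the following $\mathcal G$-measurable conditions hold:

(a) it has $L$ coins;

(b) at most $(1-3\eta)N$ of its non-coins have $z_i\ge-c$;

(c) at most $w/8$ of its products have $|z_i|\le8c/w$.

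Each condition has probability $1-o(1)$. For (a), this was shown above. For (b), apply Hoeffding's inequality to all products of the block, using $\Pr(z_i\ge-c)\le q_i+c/2$ from (1) and (9). For (c), conditions (1) and (6) bound the density of $z_i$ on $[-1,1]$ by $se^{1-t}$. By Markov's inequality and (7), the probability that (c) fails is at most
$$\frac8w\cdot N\cdot\frac{16c}{w}\cdot se^{1-t}=O(1/\ell).$$

In a regular block, (b) gives $A+\overline H+j\le(1-3\eta)N+L\le(1-2\eta)N$ for all feasible $j$. The factor $\varphi$ in (12) then equals $1$. By (c), a change involving more than $w/4$ products includes more than $w/8$ products that cost more than $8c/w$ each. Hence $C_j>c$ whenever $|j|>w/4$.

Let $D_\theta$ be the event that $(A+Y-\theta w)\bmod Kw$ lies in $[w/4,3w/4)$. These events are disjoint, and each has conditional probability $1/(2K)$. If the block is regular and $D_\theta$ occurs, then (12) gives
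$$\widetilde X_b(\theta)=c,\qquad\widetilde X_b(\theta')=0\quad\text{for all }\theta'\ne\theta.$$

Fix $\theta\ne\theta'$. Call a block *pivotal* if it is regular and $D_\theta\cup D_{\theta'}$ occurs. Thin blocks are pivotal independently, each with probability $(1-o(1))/K$. With probability $1-o(1)$, the number $J$ of pivotal blocks is therefore at least $\eta M/(2K)$.

Condition on the set of pivotal blocks and on $\widetilde X_b$ for all other blocks. The difference $\widetilde X(\theta)-\widetilde X(\theta')$ is then a constant plus a sum of $J$ independent fair signs multiplied by $c$. Such a sum has spacing $2c$, and its atoms have probability at most $1/\sqrt J$. Hence
$$\Pr\big(|\widetilde X(\theta)-\widetilde X(\theta')|\le3\Delta\big)\le\frac{3\Delta/c+1}{\sqrt{\eta M/(2K)}}+o(1)=o(1).$$

Since $K$ is fixed, with probability $1-o(1)$ one coordinate of $\widetilde X$ exceeds all others by more than $3\Delta$. By cyclic invariance, each coordinate does so with probability $1/K-o(1)$. Outside the event in (13), the same coordinate of $X$ exceeds all others by more than $\Delta\ge2K\lambda$. $\square$

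**Lemma 5.2.** *Consider an equilibrium of menu (4) in which each type has probability at least $1/K-o(1)$. Then $\Pr(k^*>m-K)=1-o(1)$.*

**Proof.** For $0\le a\le m-K$, let $g(a)=\frac1K\sum_{j=a+1}^{a+K}q_j$. Let $a^*$ be the first $a$ with $g(a)<\frac12-\eta$. If there is none, let $a^*=m-K+1$.

For $r=0,\dots,K-1$, put $k_r=a^*+r\le m$. Let $\mathcal E_r$ be the event that the customer has type $k_r\bmod K$ and that
$$\sum_{j=k+1}^{k_r}\epsilon_j>-\eta\lambda(k_r-k)\quad\text{for all }0\le k<k_r.\tag{14}$$
Since $Ee^{-\epsilon_j/2}<2$ and $\lambda\to\infty$, the probability that (14) fails is at most $\sum_{h\ge1}(2e^{-\eta\lambda/2})^h=o(1)$. The events $\mathcal E_r$ are thus disjoint, and each has probability at least $1/K-o(1)$.

We claim that $k^*\ge k_r$ on $\mathcal E_r$. Take $k<k_r$, and write $k_r-k=hK+v$ with $0\le v<K$. Split products $k+1,\dots,k_r$ into $v$ single products followed by $h$ windows of length $K$. Each window has the form $\{a+1,\dots,a+K\}$ with $a\le k_r-K<a^*$. The sum of $y+\alpha q_j-\lambda$ over a window is therefore at least
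$$K\big(\alpha(\tfrac12-\eta)-\lambda\big)\ge K\eta\alpha\ge K\eta\lambda.$$
Each single product contributes at least $-\lambda$. Together with (14), this gives
$$V(k_r)-V(k)>-(1+\eta)v\lambda.$$
If $v=0$, the two positions have the same value of $X$, so $k_r$ is better. If $v>0$, the customer's type gives $k_r$ an advantage in $X$ of more than $2K\lambda$, so $k_r$ is again better. This proves the claim.

Suppose that $a^*\le m-K$. In equilibrium $q_j=\Pr(k^*\ge j)$, and so
$$g(a^*)=\frac1KE\min\{(k^*-a^*)^+,K\}\ge\frac1K\sum_{r=0}^{K-1}r\Pr(\mathcal E_r)\ge\frac12-\frac\eta2-o(1).$$
This contradicts the definition of $a^*$. Hence $a^*=m-K+1$, and the claim gives the result. $\square$

**Proof of Theorem 4.1.** Fix a menu $P$. At any equilibrium,
$$\pi(P,q)=E\sum_{i\in T}(y+\epsilon_i)+\alpha\|q\|_2^2-U(q).$$
A global maximizer $q$ of $\Phi$ is a stable equilibrium. It satisfies $\Phi(q)\ge\Phi(0)\ge0$, so $U(q)\ge\alpha\|q\|_2^2/2$. By (1), its revenue is at most $n(y+\log2+\alpha/2)$.

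For the other bound, put $a=3+\log(\alpha+n\log n)$ and $p=y+1+a$. We may assume $1+a\le\alpha/2$, since otherwise the first bound suffices. Choose a bundle $S$ that minimizes $P(S)-p|S|$. Then
$$P(S)\le p|S|,\qquad P(T)-P(S)\ge p|T\setminus S|-p|S\setminus T|\quad\text{for all }T.\tag{15}$$
We will find a stable equilibrium in the box
$$\mathcal B=\{q\in\mathbb R^n:\ |q_i-\mathbf 1_S(i)|\le1/\alpha\text{ for all }i\}.$$

Let $\xi_i=\epsilon_i$ for $i\notin S$ and $\xi_i=-\epsilon_i$ for $i\in S$. These are again independent standard logistic variables. Fix $q\in\mathcal B$. For $i\notin S$ we have $u_i-p\le\xi_i-a$. For $i\in S$ we have $p-u_i\le\xi_i+a+2-\alpha\le\xi_i-a$.

A customer weakly prefers her chosen bundle $T$ to $S$, so (15) implies $\sum_{i\in T\triangle S}(\xi_i-a)\ge0$. In particular, $j\in T\triangle S$ implies
$$\xi_j\ge a-\sum_{i\ne j}(\xi_i-a)^+.$$
Let $\beta=1-1/a$. We have $\Pr(\xi_j\ge x)\le\min\{1,e^{-x}\}\le e^{-\beta x}$ for every real $x$. Also,
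$$Ee^{\beta(\xi_i-a)^+}\le1+\int_0^\infty\beta e^{\beta x}e^{-a-x}\,dx\le1+ae^{-a}.$$
By independence, $\Pr(j\in T\triangle S)\le\exp(1-a+nae^{-a})$.

To bound the last term, put $\nu=1+n\log n$, so that $n\le\nu\le n^2$ and $a\ge3+\log\nu$. The function $xe^{-x}$ decreases for $x\ge1$. Hence
$$nae^{-a}\le\frac{n(3+2\log n)}{e^3\nu}\le\frac5{e^3}<1.$$
We conclude that, throughout $\mathcal B$ and for every $j$,
$$|F_j(P,q)-\mathbf 1_S(j)|=\Pr(j\in T\triangle S)\le e^{2-a}<1/\alpha.$$
By Lemma 3.1, the gradient of $\Phi$ points strictly inward on every face of $\mathcal B$. A maximizer of $\Phi$ over $\mathcal B$ is therefore interior, and so it is a stable equilibrium.

At this equilibrium, comparing the chosen bundle with $S$ once more gives
$$P(T)\le P(S)+\sum_{i\in T\setminus S}u_i-\sum_{i\in S\setminus T}u_i\le p|S|+\sum_{i\notin S}(y+1+\epsilon_i)^++\sum_{i\in S}(-\epsilon_i)^+.$$
By (1), the expectation is at most $|S|(p+\log2)+(n-|S|)(y+1+\log2)\le n(p+\log2)$. This is the required bound. $\square$

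**Proof of Theorem 4.2.** For part 1, take
$$t=\tfrac13\log(n\alpha^2)-30\log\ell,\qquad s=\max\big\{1,\ e^t\min\{1,8t/\alpha\}\big\}.$$
Then $t\sim\frac13\log(n\alpha^2)$ and $1\le s\le e^t$. Because $\alpha\le n$, we have $e^t\le n/\ell^{30}$. For large $\alpha$, we also have
$$(8t/\alpha)^2e^{3t}=64t^2n/\ell^{90}\le n/\ell^{30}.$$
Thus $t$ and $s$ meet the conditions in (3).

We next show that every equilibrium has $e^{-|\mu_i|}\le\min\{1,8t/\alpha\}$ for each sorting product, which implies (6). We may assume $t\le\alpha/8$, since otherwise the bound is trivial.

If $\mu_i\le0$, then $q_i\le t/\alpha$. By (9), $q_i\ge\sigma(\mu_i-1)\ge e^{\mu_i-1}/2$. Hence $e^{\mu_i}\le2et/\alpha\le8t/\alpha$. If $\mu_i>0$, then $q_i\ge\sigma(-1)>1/4$. Hence $\mu_i\ge\alpha/8$ and $e^{-\mu_i}\le8/\alpha\le8t/\alpha$. Part 1 now follows from Lemma 5.3 below, because $K$ can be any large fixed integer.

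For part 2, take
$$t=y+\alpha+\log\alpha+1,\qquad s=e^{y+1},\qquad m=\lfloor(1-\eta)n\rfloor.$$
For some $\gamma>0$ and all large $\alpha$, we have $e^\alpha\le n^{1/(1+\gamma)}$ and $\alpha\le\ell$. Therefore (3) holds, and $\lambda=(\frac12-2\eta)\alpha$.

In any equilibrium, a sorting product has $\mu_i\le-\log\alpha-1$. By (9), its sales satisfy $q_i\le e^{\mu_i+1}\le1/\alpha$. This gives $\mu_i\le y+1-t$, so (6) holds. It also places us in part 2 of Proposition 3.2. Consequently,
$$\underline\pi_n\ge(1-o(1))(1-\eta)(\tfrac12-2\eta)\alpha.$$
Since $K$ is arbitrary, Theorem 4.1 completes the proof. $\square$

**Lemma 5.3.** *Suppose that $n\ge\alpha$ and that $t,s$ meet their conditions in (3). Let $m=\lfloor(1-\eta)nt/(t+\lambda)\rfloor$. Every equilibrium of menu (4) that satisfies (6) has*
$$\frac{\pi(P,q)}n\ge(1-11\eta-o(1))\Big(\frac1t+\frac2\alpha\Big)^{-1}.$$

**Proof.** We have $m\le(1-\eta)n$, and $m\to\infty$ because $\lambda\le\ell^2$. Both $\lambda m$ and $t(n-m)$ are at least $(1-\eta-o(1))\,n\,(1/t+1/\lambda)^{-1}$. By Proposition 3.2, the revenue per product is at least $(1-7\eta-o(1))(1/t+1/\lambda)^{-1}$. Finally,
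$$\frac1\lambda\le\frac2{(1-4\eta)\alpha}+\frac1{\ell^2},$$
and $1/\ell^2=o(1/t)$ because $t\le\ell$. $\square$

**Proof of Theorem 4.3.** The upper bound follows from Theorem 4.1, since $\log(\alpha+n\log n)\sim\log\max\{n,\alpha\}$. For $n\le\alpha$, the lower bound follows from (2).

For $n>\alpha$, use the menu of Lemma 5.3 with $t=\ell-31\log\ell$ and $s=e^{y+30}$. These satisfy (3) for large $\alpha$, and $t\sim\log n=o(\alpha)$. Since $K$ is arbitrary, it suffices to verify (6) at every stable equilibrium.

Fix a sorting product $i$. A customer buys it exactly when $z_i$ exceeds a threshold $\tau_i\in[-c,c]$, apart from ties. This threshold depends only on the sales and shocks of the other products. Thus $F_i=E\sigma(\mu_i-\tau_i)$, and (1) gives
$$\frac{\partial F_i}{\partial q_i}=\alpha Ef(\mu_i-\tau_i)\ge\frac\alpha4e^{-|\mu_i|-1}.$$
At a local maximizer of $\Phi$ we have $\partial^2\Phi/\partial q_i^2\le0$, which means $\partial F_i/\partial q_i\le1$. Hence $e^{1-|\mu_i|}\le4e^2/\alpha<30/\alpha$.

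If $\mu_i\le0$, then (9) gives $q_i<30/\alpha$, so $\mu_i\le y+30-t$. If $\mu_i>0$, then (9) gives $1-q_i<30/\alpha$, so $\mu_i\ge\alpha-30-t\ge t$ for large $\alpha$. Condition (6) holds in both cases. $\square$

**Proof of Corollary 4.4.** The upper bound in terms of $G=G(n,\alpha)$ follows from Theorem 4.1. For $n\le\alpha$, the lower bound follows from (2). For $n>\alpha$, it follows from part 1 of Theorem 4.2, because $3/\log(n\alpha^2)\le3/G$ and $2/\alpha\le1/G$.

If $\limsup(\log n)/\log\alpha\le1$, then $G\sim\log\alpha$, and (2) gives $\underline\pi_n\sim\underline\pi_1$. Otherwise, $n\ge\alpha^{1+\gamma}$ along a subsequence for some $\gamma>0$. On that subsequence, Theorem 4.2 gives $\underline\pi_n\ge(1+\gamma/3-o(1))\log\alpha$. This proves part 1. Parts 2 and 3 follow from $\overline\pi_n\sim\alpha$, the bounds in terms of $G$, and part 2 of Theorem 4.2. $\square$
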